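\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\G}{\bs{G}}
\newcommand{\p}{\bs{p}}
\newcommand{\q}{\bs{q}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\E}{\mathcal{E}}

\begin{document}

\title{\huge A Quantization Proof of Uniqueness for Source Coding Based
Millimeter-Wave Channel Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A binary linear source code can serve as a measurement matrix for
millimeter-wave (mmWave) channels. This rests on a theorem of Shabara, Ekici
and Koksal: if the code distinguishes the possible channel \textit{supports},
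and these remain possible when paths are blocked, then it distinguishes the
complex-valued \textit{channels}. This paper gives a short, self-contained
proof. Two channels with equal measurements are \textit{quantized}, entry by
entry, into two binary vectors with equal codewords. The tools are rounding,
the pigeonhole principle and parity. No lemma, determinant, elimination or
notion of linear independence is needed. The same proof covers some channel
sets for which the column independence behind the original proof fails.
\end{abstract}

\begin{IEEEkeywords}
Millimeter-Wave, Channel Estimation, Sparse Recovery, Source Coding,
Quantization.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{L}{arge} antenna arrays make mmWave channels expensive to
measure one direction at a time. Since few directions carry a path, it pays to
combine several directions in each measurement. Shabara, Ekici and Koksal
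\cite{SEK} select these combinations with the generator matrix of a binary
source code. Their main result \cite[Theorem~1]{SEK} guarantees that the
noiseless measurements determine the channel.

The difficulty is that the code is designed for \textbf{\textit{bits added
modulo 2}}, whereas the receiver adds \textbf{\textit{complex path gains}}.
The proof in \cite{SEK} connects the two by establishing linear independence
of certain columns of the generator matrix, first over $\mathbb{F}_2$ and then
over $\mathbb{C}$. We instead turn the path gains themselves into bits. Our
contributions are the following:
\begin{itemize}
\item We prove the theorem in full, for arbitrary complex gains and every
family of supports with the inclusion property, in two elementary steps.
\item We observe that the proof needs the code to be injective only on the
one-bit quantizations of the channels, which is a weaker hypothesis.
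\end{itemize}

\noindent\textit{Notations:} Vectors and matrices are set in bold. For
$u\in\mathbb{C}$, we write $\fl{u}$ for the largest integer not exceeding the
\textbf{\textit{real part}} $\operatorname{Re}u$. On vectors, $\fl{\cdot}$,
$\operatorname{Re}$ and reduction modulo $2$ act entrywise.

\section{Related Work}
\textbf{Determinants:}
The proof in \cite{SEK} has three stages. It places the difference of two
channels on the union of their supports. It then shows that the columns
indexed by this union are independent over $\mathbb{F}_2$, by splitting any
dependency into two admissible supports. Finally, two lemmas carry
independence over to $\mathbb{C}$, by extracting a nonsingular square
submatrix and showing that its determinant is odd. The last stage appears
earlier in \cite[Lemma~2]{SKE}.

\textbf{Rational Null Vectors:}
The shortest alternative we know replaces the determinant with a textbook
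argument, familiar from linear algebra methods in combinatorics \cite{BF}. By
Gaussian elimination, an integer matrix with a nonzero complex null vector has
a nonzero rational one. One clears denominators, divides by the greatest
common divisor (gcd), and reduces modulo $2$. Lange \textit{et al.}
\cite[Theorem~8]{LPST} use the same rationality fact to equate real and
integer sparse recovery. This route still passes to the union of the supports
and splits it again, and it relies on the theory of linear systems. Our proof
keeps its gcd step. A pigeonhole count takes the place of elimination, and
\textbf{\textit{the union and the splitting disappear}}, because each channel
is quantized within its own support.

\textbf{Rounding and Digits:}
Subtracting two rounded multiples that share a pigeonhole is Dirichlet's idea
from simultaneous approximation \cite[Ch.~XI]{HW}. Benko \cite{Benko} uses
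such approximation to replace real numbers by integers while preserving
equalities between sums. In our first step the pigeonholes are the measurement
discrepancies, so no approximation accuracy has to be chosen. Our second step
isolates one digit of an integer vector, in the spirit of $p$-adic lifting
\cite{Dixon}. These devices are classical. What we add is their use as a
single quantizer applied to both channels.

\textbf{Codes for Compressed Sensing:}
Dimakis, Smarandache and Vontobel \cite{DSV} convert guarantees for linear
programming decoding of a binary code into guarantees for basis pursuit. They
obtain efficient recovery, under a hypothesis stronger than the injectivity
assumed here.

\section{Motivating Example}
Let us see how a code that confuses two channels is forced to confuse two
binary vectors. Take $\alpha=1/\sqrt2$, $\gamma=1/\sqrt3$ and
\begin{equation*}
\G=\begin{pmatrix}1&0&1\\0&1&1\end{pmatrix},\quad
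\p=\begin{pmatrix}\alpha+\gamma\\ \gamma\\0\end{pmatrix},\quad
\q=\begin{pmatrix}\alpha\\0\\ \gamma\end{pmatrix}.
\end{equation*}
Then $\G\p=\G\q$. The supports $(1,1,0)$ and $(1,0,1)$ have different
codewords, so they are not the binary pair we want.

\begin{table}[t]
\caption{Quantizing two channels with equal measurements}
\label{tab:example}
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Operation & From $\p$ & From $\q$ & Discrepancy\\
\hline\hline
Round down & $(1,0,0)$ & $(0,0,0)$ & $(1,0)$\\
Scale by $4$, round down & $(5,2,0)$ & $(2,0,2)$ & $(1,0)$\\
\hline
Row 2 minus row 1 & $(4,2,0)$ & $(2,0,2)$ & $(0,0)$\\
Divide by $2$ & $(2,1,0)$ & $(1,0,1)$ & $(0,0)$\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab:example} applies the same operations to both channels and
records the \textit{discrepancy}, i.e., the difference between the resulting
measurements. Rounding creates a discrepancy, but the same one occurs at two
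scales, and subtraction cancels it. The two integer vectors so obtained agree
modulo $2$, so we divide by $2$ before taking parities. The outcome is
$(0,1,0)$ and $(1,0,1)$. These lie within the supports of $\p$ and $\q$,
respectively, and both have the codeword $(0,1)$.

\section{System Model}
We use the noiseless model of \cite{SEK}, with lighter notation. A receiver
resolves $n$ directions, and an angular channel $\q\in\mathbb{C}^n$ lists
their gains. Let $\Q\subseteq\mathbb{C}^n$ be the set of possible channels.
The \textit{support vector} of $\q$ is the binary vector with ones exactly
where $q_i\neq0$. Let $\Q_s\subseteq\{0,1\}^n$ consist of the support vectors
of the channels in $\Q$. Because any path may be blocked, \cite{SEK} makes the
following standing assumption.

\begin{definition}[Inclusion Property]
The set $\Q_s$ has the \textit{inclusion property} if changing ones to zeros
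in a member of $\Q_s$ always gives a member of $\Q_s$.
\end{definition}

A binary linear source code with generator matrix $\G\in\{0,1\}^{m\times n}$
assigns to $\bs{x}\in\{0,1\}^n$ the \textit{codeword}
\begin{equation*}
\E(\bs{x})=\G\bs{x}\bmod 2 .
\end{equation*}
The \textit{measurement} of a channel $\q$ is $\G\q\in\mathbb{C}^m$, computed
in ordinary arithmetic.

\section{Source-Coding-Based Measurements}
\subsection{Uniqueness of Measurements}

\begin{theorem}[{\cite[Theorem~1]{SEK}}]\label{thm:main}
Suppose that $\Q_s$ has the inclusion property and that $\E$ is injective on
$\Q_s$. Then, for all $\p,\q\in\Q$, we have $\p\neq\q$ if and only if
$\G\p\neq\G\q$.
\end{theorem}

\begin{proof}
Equal channels have equal measurements. For the other direction, suppose that
$\p\neq\q$ but $\G\p=\G\q$.

\textbf{\textit{First, we pass to integers.}} For $t\in\mathbb{C}$, the
integer vector $\bs{d}_t=\fl{t\p}-\fl{t\q}$ is within $1$, in each entry, of
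$\operatorname{Re}\bigl(t(\p-\q)\bigr)$. The latter vector is unbounded as $t$
varies, and the real matrix $\G$ sends it to $\bs{0}$. Hence $\bs{d}_t$ takes
infinitely many values, while $\G\bs{d}_t$ stays in the finite set
$\{-n,\dots,n\}^m$. Choose $s,t$ with $\bs{d}_t\neq\bs{d}_s$ and
$\G\bs{d}_t=\G\bs{d}_s$. Then
\begin{equation*}
\bs{a}=\fl{t\p}-\fl{s\p},\qquad \bs{b}=\fl{t\q}-\fl{s\q}
\end{equation*}
differ by $\bs{d}_t-\bs{d}_s$, so $\bs{a}\neq\bs{b}$ and $\G\bs{a}=\G\bs{b}$.

\textbf{\textit{Second, we pass to bits.}} Let $N$ be the gcd of the entries
of $\bs{a}-\bs{b}$. The integer vector $(\bs{a}-\bs{b})/N$ has an odd entry,
is sent to $\bs{0}$ by $\G$, and equals $\fl{\bs{a}/N}-\fl{\bs{b}/N}$, since
rounding commutes with integer shifts. Thus
\begin{equation*}
\bs{x}=\fl{\bs{a}/N}\bmod 2,\qquad \bs{y}=\fl{\bs{b}/N}\bmod 2
\end{equation*}
satisfy $\bs{x}\neq\bs{y}$ and $\E(\bs{x})=\E(\bs{y})$. But $\bs{x}$ vanishes
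wherever $\p$ does, and $\bs{y}$ wherever $\q$ does. By inclusion,
$\bs{x},\bs{y}\in\Q_s$, contradicting the injectivity of $\E$.
\end{proof}

\subsection{On the role of the inclusion property}
Theorem~\ref{thm:main} is now proved. Its hypotheses entered only in the last
sentence, and this gives a more general statement at no cost. Call any map
$\beta:\mathbb{C}\to\{0,1\}$ with $\beta(0)=0$ a \textit{one-bit quantizer},
and apply it to vectors entrywise.

\begin{corollary}\label{cor:quantizer}
Let $\Q\subseteq\mathbb{C}^n$ be arbitrary. If $\E$ is injective on
\begin{equation*}
\mathcal{B}=\{\beta(\q):\q\in\Q,\ \beta\text{ a one-bit quantizer}\},
\end{equation*}
then distinct channels in $\Q$ have distinct measurements.
\end{corollary}

\begin{proof}
The vectors constructed above are $\bs{x}=\beta(\p)$ and $\bs{y}=\beta(\q)$,
where
\begin{equation*}
\beta(u)=\bigl\lfloor(\fl{tu}-\fl{su})/N\bigr\rfloor\bmod 2 .
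\end{equation*}
Both lie in $\mathcal{B}$, which gives the same contradiction.
\end{proof}

\begin{remark}
Under the inclusion property, $\mathcal{B}=\Q_s$. For a case without it, take
$n=31$, and let each channel be a single cluster with one arbitrary complex
gain shared by a run of consecutive directions. Then $\mathcal{B}$ consists of
$\bs{0}$ and the indicator vectors of runs. Define the binary matrix $\bs{D}$
by $(\bs{D}\bs{x})_i=x_i+x_{i-1}$, with $x_0=0$. Modulo $2$, it is injective
and maps $\mathcal{B}$ to vectors with at most two ones. Such vectors have
distinct syndromes under a $10\times31$ parity-check matrix $\bs{H}$ of the
binary BCH code with length $31$, dimension $21$ and minimum distance $5$
\cite[Ch.~3]{MS}. By Corollary~\ref{cor:quantizer}, the matrix
$\G=\bs{H}\bs{D}\bmod2$ identifies every such channel from $10$ measurements.
One channel can occupy all $31$ directions, so the columns on its support need
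not be independent over any field.
\end{remark}

\section{Conclusion}
If a binary matrix gives two distinct complex vectors the same measurement,
then some one-bit quantizer turns them into distinct binary vectors with the
same codeword. Rounding at two scales and taking one parity produce this
quantizer. Since it keeps zero entries at zero, the uniqueness theorem of
\cite{SEK} follows at once.

\end{document}
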